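# Lossless convexification of feedback linearizable systems on short horizons: a sharp criterion on the controllability indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless convexification removes a non-convex control constraint from a problem with linear dynamics. This paper asks when nonlinearity of the dynamics can be removed as well. The systems considered are feedback linearizable, possibly after restriction to a constraint manifold that can be followed with less than the minimum control level. Both end states are fixed, and a strongly convex measure of the control is bounded above and below. If the controllability indices are at most four and differ by at most one, then an explicit relaxation, convex for each final time, is lossless for all terminal states on horizons below an a priori bound. This holds for free final time, and for fixed final time when the relaxed cost exceeds the cost of the minimum control level. For every other list of two or more indices, a system with one quadratic term has arbitrarily short maneuvers for which no continuous convex reformulation is lossless. A sharper horizon bound is derived for flight in a gravity field.

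**Keywords:** Optimal control theory; Lossless convexification; Nonlinear systems; Controllability indices; Semidefinite relaxation

## 1. Introduction

This paper gives an exact convex reformulation for a class of short-horizon optimal control problems with nonlinear dynamics and a non-convex control constraint. The main contribution is a condition on the controllability indices under which the reformulation works for every nonlinearity in the class. With two or more inputs, the condition is also necessary.

The starting point is the work of Harris and Açıkmeşe (2014). They confine a linear system to a subspace, write the controls that keep it there as $u=Fx+Gv$ plus a known term, and derive convexification from the structure of the restricted system. Their examples use constant gravity and linearized relative orbital motion. If these approximations are undone, the restricted system still has the same form, but its "friends" $F$ and $G$ become nonlinear. It is then natural to ask whether the structure of the restricted system still decides convexification. We show that it does, and that the deciding invariants are the controllability indices.

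Most of the theory assumes dynamics that are linear, or become linear through a substitution special to the model (Açıkmeşe & Blackmore, 2011; Açıkmeşe & Ploen, 2007; Malyuta et al., 2022). This includes recent work on sampled controls (Luo, Echigo, & Açıkmeşe, 2024; Upadhyay, Ganguly, & Chatterjee, 2026). The closest nonlinear result is that of Blackmore, Açıkmeşe, and Carson (2012), which convexifies the control constraint but leaves the nonlinear dynamics in the relaxed problem. Successive convexification handles such dynamics with local guarantees (Malyuta et al., 2022).

Occupation measures give exact convex formulations with an infinite-dimensional state (Vinter, 1993), and their truncations converge asymptotically (Lasserre, Henrion, Prieur, & Trélat, 2008). Low order relaxations are often observed to be tight (Teng, Jasour, Vasudevan, & Ghaffari, 2023). Tightness has been proved near nondegenerate instances of quadratic programs (Cifuentes, Agarwal, Parrilo, & Thomas, 2022) and characterized for polynomial curves among spheres (Graesdal, Amice, Parrilo, & Tedrake, 2026). Also related are the convexity of small reachable sets under an energy bound (Polyak, 2004) and the local optimality of certain broken time-optimal extremals (Agrachev & Biolo, 2019).

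To our knowledge, none of these results gives one relaxation with finitely many states that is exact for all terminal states under pointwise control bounds. The difficulty is that the multiplier of the control constraint can vanish at isolated times, and these times can merge. No strengthened Legendre condition holds uniformly, however short the horizon. Our proof replaces it with a weighted inequality that is uniform over all possible multipliers.

Several ingredients are borrowed. The relaxation combines the lifting of Shor (1987), the second moment dynamics of covariance control (Chen, Georgiou, & Pavon, 2016), and the quadratic shift of Androulakis, Maranas, and Floudas (1995). The comparison with an extremal follows the pattern of Mangasarian (1966). Weighted Fekete points come from approximation theory (Saff & Totik, 1997). The counterexample uses a quadratic drift of the kind studied by Beauchard and Marbach (2018).

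Section 2 states the problem and the results. Section 3 proves the weighted inequality, and Section 4 records the optimality conditions. Sufficiency and necessity are proved in Sections 5 and 6. Section 7 describes a discretization, and Sections 8 and 9 treat landing and rendezvous.

The notation is as follows: $\|\cdot\|$ is the Euclidean or induced norm; $M\succeq0$ means that $M$ is symmetric positive semidefinite; $h_x$ and $h_v$ are gradients; $a_+^j$ equals $a^j$ for $a>0$ and zero otherwise; $[\mathcal Z]f$ is the divided difference of $f$ on a finite set $\mathcal Z$. Relations involving controls or multipliers hold almost everywhere (a.e.).

## 2. Problem formulation

The problem of interest is the following.

**P0**
$$
\begin{aligned}
\min\quad & J=\int_0^T \ell(\kappa(u(t)))\,dt\\
\text{subj. to}\quad & \dot x=Ax+Bv,\qquad u=F(t,x)+G(t,x)v,\\
& \rho_1\le\kappa(u)\le\rho_2,\qquad x(0)=x_0,\quad x(T)=x_f .
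\end{aligned}
$$

Here $u\in\mathbb R^{d_u}$ is the physical control and $v\in\mathbb R^{d_v}$ is the linearizing input. If the state is confined to a manifold, then $x$ is a coordinate on it, $d_v<d_u$, and $F+Gv$ ranges over the controls that keep the state there.

The pair $(A,B)$ is controllable and $B$ has full column rank. Linear changes of coordinates and linear feedback can be absorbed into $F$ and $G$, so we take the pair in the form of Brunovský (1970):
$$
\dot x_{i,0}=v_i,\qquad \dot x_{i,j}=x_{i,j-1}\quad(0<j<n_i),\qquad i=1,\dots,d_v .
$$
The chain lengths $n=n_1\ge\dots\ge n_{d_v}=m$ are the controllability indices. Put
$$
h(t,x,v)=\kappa(F(t,x)+G(t,x)v).
$$
The standing assumptions are these.

(i) Controls are bounded and measurable, and the state lies in an open convex set $\mathcal O$. The maps $F,G$ are $C^2$ on $\mathbb R\times\mathcal O$, and $G$ has full column rank.

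(ii) The function $\kappa$ is $C^2$, with positive definite Hessian and bounded sublevel sets, and $\rho_1<\rho_2$.

(iii) The function $\ell$ is $C^1$. On $[\rho_1,\rho_2]$ it is positive, convex and nondecreasing.

(iv) For every $(t,x)$, $\min_v h(t,x,v)<\rho_1$.

Assumption (iv) says that staying on the manifold takes less than the minimum control level. It is automatic if $G$ is square, $\kappa(u)=\|u\|^2$ and $\rho_1>0$. Minimum time and minimum energy are covered. So is the cost $\int\|u\|^a dt$ for any $a>1$, because $\kappa$ may be smoothed inside the excluded ball. The fuel cost $a=1$ is not covered.

To build the relaxation, fix a compact set $\mathcal X_0\subset\mathcal O$ of initial states and choose the following in order:

- a compact convex set $\mathcal B\subset\mathcal O$ with $\mathcal X_0$ in its interior;
- a closed ball $\mathcal V$ containing every $v$ with $h(t,x,v)\le\rho_2$ for some $(t,x)\in[0,1]\times\mathcal B$;
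- an upper bound $\rho_3\ge\rho_2$ for $h$ on $[0,1]\times\mathcal B\times\mathcal V$, and a ball $\mathcal V'$ defined like $\mathcal V$ with $\rho_3$ in place of $\rho_2$;
- a time $T_1\in(0,1]$ up to which all trajectories from $\mathcal X_0$ with $v\in\mathcal V'$ stay in the interior of $\mathcal B$;
- a number $\alpha>0$ and a nonzero $Q\succeq0$ such that, for $t\in[0,1]$,
$$
\tilde h(t,x,v)=h(t,x,v)-\alpha\|v\|^2+x^TQx\quad\text{is convex on }\mathcal B\times\mathcal V'. \tag{1}
$$

The last choice is possible. The Hessian $h_{vv}=G^T\nabla^2\kappa\,G$ is at least $4\alpha I$ on the compact set for some $\alpha>0$, and a Schur complement shows that a large multiple of the identity serves as $Q$. A first exit argument shows that trajectories from $\mathcal X_0$ with $h\le\rho_3$ satisfy $(x,v)\in\mathcal B\times\mathcal V'$ up to time $T_1$.

The relaxation uses the usual slack $\Gamma$, together with matrices $X,W,V$ that stand for $xx^T,xv^T,vv^T$.

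**P1**
$$
\begin{aligned}
\min\quad & J=\int_0^T\ell(\Gamma(t))\,dt\\
\text{subj. to}\quad & \dot x=Ax+Bv,\qquad \dot X=AX+XA^T+BW^T+WB^T,\\
& M:=\begin{bmatrix}1&x^T&v^T\\ x&X&W\\ v&W^T&V\end{bmatrix}\succeq0,\qquad v\in\mathcal V,\\
& \tilde h(t,x,v)+\alpha\operatorname{tr}V-\operatorname{tr}(QX)\le\Gamma,\qquad \rho_1\le\Gamma\le\rho_2,\\
& x(0)=x_0,\quad X(0)=x_0x_0^T,\quad x(T)=x_f,\quad X(T)=x_fx_f^T .
\end{aligned}
$$

For each $T\le T_1$, this is a convex problem with linear dynamics. The *lift* of a trajectory of P0 is obtained by setting $X=xx^T$, $W=xv^T$, $V=vv^T$ and $\Gamma=\kappa(u)$. It is feasible for P1 and has the same cost.

**Criterion 1.** *The controllability indices satisfy $n\le4$ and $n-m\le1$.*

By (iv) and convexity in $v$, we have $h_v\ne0$ wherever $h\ge\rho_1$. Hence there are positive constants with
$$
c_1\le\|h_v\|\le c_2,\qquad \|h_x\|\le c_3 \tag{2}
$$
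on the part of $[0,1]\times\mathcal B\times\mathcal V'$ where $h\ge\rho_1$. Define
$$
T_0=\min\left\{T_1,\ \frac{c_1}{256\,c_3},\ \frac1{256}\sqrt{\frac{\alpha c_1}{c_2\|Q\|}}\right\}. \tag{3}
$$
This bound depends on neither $x_f$ nor $\ell$.

**Theorem 2.** *Suppose that Criterion 1 holds. Let $x_0\in\mathcal X_0$ and let $x_f$ be arbitrary.*

*(a) Let $T$ be free in $(0,T_0]$ and $x_f\ne x_0$. Then P1 is feasible if and only if P0 is feasible. In that case both have optimal solutions, and those of P1 are exactly the lifts of those of P0.*

*(b) Let $T\le T_0$ be fixed. If P1 is feasible and its optimal value exceeds $T\ell(\rho_1)$, then P0 has a unique optimal solution, and its lift is the unique optimal solution of P1.*

The converse should not depend on the choice of P1. Consider a minimum time problem, and let $\mathcal S$ be its set of optimal state trajectories with the uniform norm. We say that it has a *continuous lossless convexification* if there are a convex subset $\mathcal C$ of a normed space and continuous maps
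$$
\iota:\mathcal S\to\mathcal C,\qquad \pi:\mathcal C\to\mathcal S,\qquad \pi\circ\iota=\mathrm{id}.
$$
One should think of $\mathcal C$ as the solution set of a convex reformulation at the optimal time, $\iota$ as the lift, and $\pi$ as the recovery map. Nonlinear changes of variables and any number of slack variables are allowed. As usual in this subject, every relaxed solution must yield a true solution; equality of optimal values alone does not qualify.

**Theorem 3.** *Suppose that $d_v\ge2$ and Criterion 1 fails. Consider P0 with*
$$
u_1=v_1-x_{d_v,0}^2,\qquad u_i=v_i\quad(i>1), \tag{4}
$$
*and with $\kappa(u)=\|u\|^2$, $\rho_1=1/2$, $\rho_2=1$, $\ell=1$ and $x_0=0$. For every $\bar T>0$ there is an $x_f\neq0$ such that the problem with $T$ free in $(0,\bar T]$ has optimal solutions but no continuous lossless convexification.*

## 3. A weighted inequality for linear systems

This section concerns only the pair $(A,B)$. A *deviation* is a triple of bounded matrix functions $(\Sigma,S,R)$ on $[0,T]$, with $\Sigma$ Lipschitz, such that
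$$
\begin{bmatrix}\Sigma&S\\ S^T&R\end{bmatrix}\succeq0,\qquad
\dot\Sigma=A\Sigma+\Sigma A^T+BS^T+SB^T,\qquad \Sigma(0)=\Sigma(T)=0 .
$$
The aim is to bound $\operatorname{tr}\Sigma$ by $\operatorname{tr}R$ in weighted integrals. Let $\sigma_{i,j}$ be the diagonal entry of $\Sigma$ that belongs to $x_{i,j}$.

**Lemma 4.** *For every $\tau\in[0,T]$ and every polynomial $P$ of degree less than $n_i$,*
$$
\sqrt{\sigma_{i,j}(\tau)}\le\int_0^T|\eta(t)|\sqrt{R_{ii}(t)}\,dt,\qquad \eta(t)=\frac{(\tau-t)_+^j}{j!}-P(t).
$$

**Proof.** Let $\dot\phi=-A^T\phi$ with $B^T\phi=b(t)e_i$, and put $s=\phi^T\Sigma\phi$. Then $\dot s=2\phi^TSB^T\phi$, so semidefiniteness gives $|\dot s|\le2\sqrt s\,|b|\sqrt{R_{ii}}$. Integrate the derivative of $\sqrt{s+\varepsilon}$ and let $\varepsilon\to0$. This shows that $\sqrt{s(\tau)}$ is at most the integral of $|b|\sqrt{R_{ii}}$ over either $[0,\tau]$ or $[\tau,T]$.

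The solution $\phi_1$ whose value at $\tau$ is the unit vector of $x_{i,j}$ has $b=(\tau-t)^j/j!$. By taking linear combinations over $j$, there is also a solution $\phi_2$ with $b=P$. Apply the bound on $[0,\tau]$ to $\phi_1-\phi_2$, and the bound on $[\tau,T]$ to $\phi_2$. The triangle inequality for the seminorm defined by $\Sigma(\tau)$ finishes the proof. □

For the rest of this section, $T\le1$. Let $\mathcal Z\subset[0,T]$ have $k+1$ points, and let $s\in[0,T]\setminus\mathcal Z$. Write $\Pi_s(\mathcal Z)$ for the product of the $k$ largest distances from $s$ to the points of $\mathcal Z$.

**Lemma 5.** *If $f(t)=(t-s)_+^j/j!$ or $f(t)=(s-t)_+^j/j!$ with $j\ge0$, then $|[\mathcal Z]f|\le2^k/\Pi_s(\mathcal Z)$.*

**Proof.** If all points lie on one side of $s$, the mean value theorem gives $|[\mathcal Z]f|\le1\le1/\Pi_s(\mathcal Z)$. This includes the case $k=0$. Otherwise take $a<s<b$ in $\mathcal Z$, so that
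$$
[\mathcal Z]f=\frac{[\mathcal Z\setminus\{a\}]f-[\mathcal Z\setminus\{b\}]f}{b-a}.
$$
Deleting $a$ divides $\Pi_s$ by $s-a$, unless $a$ is the point nearest to $s$. In that case it divides $\Pi_s$ by the second smallest distance, which is at most $b-s$. Either way, $(b-a)\Pi_s(\mathcal Z\setminus\{a\})\ge\Pi_s(\mathcal Z)$. The same holds for $b$, and induction on $k$ gives the claim. □

The next lemma is where both parts of Criterion 1 are needed.

**Lemma 6.** *Let $q(t)=\prod_{l=1}^k(t-t_l)$, where $t_1<\dots<t_k$ lie in $[0,T]$ and $0\le k\le\min(m,3)$. Every deviation satisfies*
$$
\int_0^T|q|\,\sigma_{i,j}\,dt\le1025\,T^2\int_0^T|q|\,R_{ii}\,dt .
$$

**Proof.** For each $\tau$ that is not a root, we choose a polynomial $P$ in Lemma 4 and put
$$
I(\tau,t)=|q(\tau)|\,\eta(t)^2/|q(t)|.
$$
By the Cauchy–Schwarz inequality, it suffices to show that $\iint I\,dt\,d\tau\le1025\,T^2$.

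If no root lies to the left of $\tau$, take $P=0$. Otherwise, if no root lies to the right, take $P=(\tau-t)^j/j!$. In both cases $|\eta|\le1$, and $|q(t)|\ge|q(\tau)|$ wherever $\eta(t)\ne0$. These values of $\tau$ contribute at most $T^2$.

Now let $t_1<\tau<t_k$, so that $k$ is 2 or 3. Let $P$ interpolate $f(t)=(\tau-t)_+^j/j!$ at the roots. Its degree is less than $k\le n_i$, and
$$
\eta(t)=q(t)\,[t_1,\dots,t_k,t]f .
$$
Let $d_1\le\dots\le d_k$ be the distances from $\tau$ to the roots, and put $D_l=\max(d_l,|t-\tau|)$. Then
$$
|q(\tau)|=\prod_l d_l,\qquad |q(t)|\le2^k\prod_l D_l,\qquad \Pi_\tau(\{t_1,\dots,t_k,t\})=D_1d_2\cdots d_k .
$$
Lemma 5 therefore gives
$$
I\le8^k\,\frac{d_1}{D_1}\prod_{l=2}^k\frac{D_l}{d_l}.
$$
Note that $D_2/d_2\le D_1/d_1$. For $k=2$ this yields $I\le64$. For $k=3$ it yields $I\le512\,T/d_3\le1024\,T/(t_3-t_1)$. In either case the integral over $\tau\in(t_1,t_k)$ and $t\in[0,T]$ is at most $1024\,T^2$. □

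The weights that arise from nonlinear problems are not polynomials. They are, however, uniformly comparable to sums of the weights just treated.

**Lemma 7.** *Let $p$ be Lipschitz and put $y=B^Tp$. Suppose that $\|\dot p+A^Tp\|\le c\|y\|$, where $n2^{n+2}cT\le1$. For every $\theta>0$ there is a positive linear combination $\omega$ of functions $|q|$, each $q$ having degree $n-1$ and $n-1$ distinct roots in $[0,T]$, such that*
$$
\omega/n\le\|y\|+\theta\le2\omega\quad\text{on }[0,T].
$$

**Proof.** Put $\varphi=\|y\|+\theta$. Choose $t_1,\dots,t_n\in[0,T]$ to maximize
$$
\prod_{i<l}|t_i-t_l|\Big/\prod_l\varphi(t_l).
$$
These nodes are distinct. Let $L_l$ be their Lagrange polynomials, and define $\omega=\sum_l\varphi(t_l)|L_l|$, which is positive everywhere. Replacing $t_l$ by $t$ multiplies the maximized quantity by $\varphi(t_l)|L_l(t)|/\varphi(t)$. This factor is at most one, so $\omega\le n\varphi$.

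For the other inequality, let $K=\max\varphi/\omega$. Since $A^n=0$, variation of constants gives
$$
y(t)=y_0(t)+\sum_{j=0}^{n-1}\int_0^T\frac{(t-s)_+^j}{j!}\,b_j(s)\,ds,\qquad b_j=B^T(-A^T)^j(\dot p+A^Tp).
$$
Here $y_0$ is a vector polynomial of degree less than $n$, and $\|b_j\|\le c\|y\|\le cK\omega$.

Let $t$ not be a node, and put $w(t)=\prod_l(t-t_l)$ and $\mathcal Z=\{t_1,\dots,t_n,t\}$. The interpolation error $E(t)=y(t)-\sum_ly(t_l)L_l(t)$ equals $w(t)[\mathcal Z]y$. By Lemma 5,
$$
\|E(t)\|\le n2^ncK\int_0^T\frac{|w(t)|\,\omega(s)}{\Pi_s(\mathcal Z)}\,ds . \tag{5}
$$
For each $l$,
$$
|t-t_l|\prod_{i\ne l}|s-t_i|\le2\max(|s-t|,|s-t_l|)\prod_{i\ne l}|s-t_i|\le2\Pi_s(\mathcal Z).
$$
Multiplying by $|L_l(t)|$ gives $|w(t)||L_l(s)|\le2\Pi_s(\mathcal Z)|L_l(t)|$. The integrand in (5) is thus at most $2\omega(t)$, and $\|E(t)\|\le K\omega(t)/2$.

Since $\sum_l|L_l|\ge1$, we obtain $\varphi\le\omega+\|E\|\le(1+K/2)\omega$. This also holds at the nodes, where $\varphi=\omega$. Hence $K\le2$. □

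**Theorem 8.** *Suppose that Criterion 1 holds and $T\le1$. If $p$ is Lipschitz and $\|\dot p+A^Tp\|\le c\|B^Tp\|$ with $256\,cT\le1$, then every deviation satisfies*
$$
\int_0^T\|B^Tp\|\operatorname{tr}\Sigma\,dt\le32800\,T^2\int_0^T\|B^Tp\|\operatorname{tr}R\,dt .
$$

**Proof.** Criterion 1 says that $n-1\le\min(m,3)$, so Lemma 6 applies to each term of the weight $\omega$ in Lemma 7. Summing over $i$ and $j$ gives
$$
\int\omega\operatorname{tr}\Sigma\,dt\le1025\,nT^2\int\omega\operatorname{tr}R\,dt.
$$
Replacing $\omega$ by $\|B^Tp\|+\theta$ costs a factor $2n$. Use $n\le4$ and let $\theta\to0$. □

## 4. Maximum principle for two auxiliary problems

The proof uses two non-convex problems that never have to be solved numerically. Both have the dynamics $\dot x=Ax+Bv$ and the boundary conditions of P0.

**P2.** Minimize $\int_0^T\ell(\Gamma)\,dt$ subject to $h(t,x,v)\le\Gamma$ and $\rho_1\le\Gamma\le\rho_2$.

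**P3.** For fixed $T$, minimize a constant $\Gamma$ subject to $h(t,x,v)\le\Gamma$.

Problem P2 is the classical slack relaxation. Since $h_v\ne0$ when $h\ge\rho_1$, the control gradients of its active mixed constraints are linearly independent. The same holds for P3 in the region $\Gamma>\rho_1$, with $\Gamma$ treated as a constant state. The maximum principle for regular mixed constraints (Milyutin & Osmolovskii, 1998) therefore applies, and takes the following form.

**Theorem 9.** *Let $(x,v,\Gamma)$ be optimal for P2, with $T$ either fixed or free in $(0,\bar T]$, or let it be optimal for P3 with $\Gamma>\rho_1$. There are a constant $p_0\ge0$, a Lipschitz function $p$ and a bounded measurable $\lambda\ge0$, with $(p_0,p)\not\equiv0$, such that*
$$
\dot p=-A^Tp+\lambda h_x,\qquad B^Tp=\lambda h_v,\qquad \lambda(h-\Gamma)=0 . \tag{6}
$$
*In addition:*

*(i) for P2, $\Gamma(t)$ minimizes $p_0\ell(\gamma)-\lambda(t)\gamma$ over $\gamma\in[\rho_1,\rho_2]$;*

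*(ii) for P2 with free $T$, the Hamiltonian $p^T(Ax+Bv)-p_0\ell(\Gamma)$ agrees a.e. with a continuous function that is nonnegative at $T$;*

*(iii) for P3, $p_0=\int_0^T\lambda\,dt$.*

A solution with multipliers such that $p\not\equiv0$ will be called an *extremal*. The next lemma needs no restriction on the indices or the horizon.

**Lemma 10.** *Along an extremal, $\lambda>0$ and $h=\Gamma$ a.e. The case $p\equiv0$ can occur only in P2 with fixed $T$, and then the optimal cost is $T\ell(\rho_1)$.*

**Proof.** Where $\lambda>0$ we have $h=\Gamma\ge\rho_1$, so by compactness bounds of the form (2) hold there. Then (6) gives
$$
c_1\lambda\le\|B^Tp\|\le c_2\lambda,\qquad \|\dot p+A^Tp\|\le(c_3/c_1)\|B^Tp\| . \tag{7}
$$
Suppose that $\lambda=0$ on a set $E$ of positive measure. On $E$ we have $B^Tp=0$ and $\dot p=-A^Tp$. A Lipschitz function has zero derivative a.e. on its zero set. By induction, $B^T(A^T)^jp=0$ a.e. on $E$ for every $j$. Controllability gives $p=0$ at some time, and Gronwall's inequality with (7) gives $p\equiv0$. This proves the first statement.

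If $p\equiv0$, then $\lambda=0$ and $p_0>0$. This is incompatible with (iii), and also with (ii) because $\ell>0$. In the remaining case, (i) gives $\ell(\Gamma)=\ell(\rho_1)$. □

## 5. Proof of lossless convexification

Throughout this section, Criterion 1 holds, $x_0\in\mathcal X_0$ and $T\le T_0$. The plan is to compare an arbitrary feasible point of P1 with an extremal. Problem P3 then settles feasibility, and P2 settles optimality.

**Lemma 11.** *Let $(x^*,v^*,\Gamma^*)$ be an extremal with $\Gamma^*\le\rho_3$. Every feasible point of P1 with the same $T$, $x_0$ and $x_f$ satisfies*
$$
\int_0^T\lambda\,(\Gamma-\Gamma^*)\,dt\ge0 .
$$
*Equality implies $M=(1;x^*;v^*)(1;x^*;v^*)^T$ and $\Gamma=\Gamma^*$.*

**Proof.** Define
$$
\begin{bmatrix}\Sigma&S\\ S^T&R\end{bmatrix}=NMN^T,\qquad N=\begin{bmatrix}-x^*&I&0\\ -v^*&0&I\end{bmatrix}.
$$
In particular, $\Sigma=X-xx^{*T}-x^*x^T+x^*x^{*T}$. The dynamics and boundary conditions of P1 show that $(\Sigma,S,R)$ is a deviation.

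Both $(x,v)$ and $(x^*,v^*)$ lie in $\mathcal B\times\mathcal V'$. In the scalar constraint of P1, bound $\tilde h$ below by its tangent plane at $(x^*,v^*)$. Since $h(t,x^*,v^*)=\Gamma^*$, the result is
$$
\Gamma-\Gamma^*\ge h_x^T(x-x^*)+h_v^T(v-v^*)+\alpha\operatorname{tr}R-\operatorname{tr}(Q\Sigma),
$$
with gradients taken along the extremal. By (6), the product of $\lambda$ with the two linear terms is the derivative of $p^T(x-x^*)$. That function vanishes at both ends, so
$$
\int\lambda(\Gamma-\Gamma^*)\,dt\ge\alpha\int\lambda\operatorname{tr}R\,dt-\int\lambda\operatorname{tr}(Q\Sigma)\,dt . \tag{8}
$$
The bounds (7) hold with the constants in (2). By (3), Theorem 8 applies and gives
$$
\int\lambda\operatorname{tr}(Q\Sigma)\,dt\le\vartheta\,\alpha\int\lambda\operatorname{tr}R\,dt,\qquad\vartheta<1, \tag{9}
$$
where one may take $\vartheta=32800/256^2$. Together, (8) and (9) prove the inequality.

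In the case of equality, $R=0$ because $\lambda>0$ a.e. Then $S=0$ and $\Sigma=0$, so $MN^T=0$. Since the first entry of $M$ is one, $M$ has the stated form. The scalar constraint now reads $\Gamma\ge\Gamma^*$, and equality of the integrals forces $\Gamma=\Gamma^*$. □

Below, optimal solutions of P2 and P3 exist by the standard compactness argument (Cesari, 1983). Minimizing sequences have bounded controls, and the constraint $h\le\Gamma$ survives weak limits because $h$ is convex in $v$. Feasible points of P2 are lifted to P1 as before, keeping their own $\Gamma$.

**Lemma 12.** *For fixed $T$, P1 is feasible if and only if P2 is feasible.*

**Proof.** One direction follows by lifting. Suppose that P1 is feasible. The components $(x,v)$ of a feasible point meet the boundary conditions and satisfy $h\le\rho_3$. Hence P3 has an optimal solution with $\Gamma^*\le\rho_3$.

If $\Gamma^*>\rho_2$, this solution is an extremal by Lemma 10. Since $\Gamma\le\rho_2$ in P1, we get $\int\lambda(\Gamma-\Gamma^*)\,dt<0$, contrary to Lemma 11. Thus $\Gamma^*\le\rho_2$, and the same trajectory is feasible for P2 with $\Gamma\equiv\rho_2$. □

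Let $J_1(T)$ and $J_2(T)$ be the optimal values of P1 and P2 for fixed $T$.

**Lemma 13.** *We have $J_1(T)=J_2(T)$. If an optimal solution of P2 is an extremal, then it is feasible for P0, and its lift is the only optimal solution of P1 with final time $T$.*

**Proof.** By Lemma 12, we may assume that both problems are feasible. Lifting gives $J_1\le J_2$. Take an optimal solution $(x^*,v^*,\Gamma^*)$ of P2 and its multipliers. If $p\equiv0$, then $J_2=T\ell(\rho_1)\le J_1$.

Otherwise the solution is an extremal, and it is feasible for P0 by Lemma 10. Consider any feasible point of P1 with cost at most $J_2$. Theorem 9(i) gives
$$
\int\lambda(\Gamma-\Gamma^*)\,dt\le p_0\int\big(\ell(\Gamma)-\ell(\Gamma^*)\big)\,dt\le0 .
$$
By Lemma 11, this point is the lift of the extremal. The argument includes the abnormal case $p_0=0$. □

**Proof of Theorem 2.** (a) Feasibility of P0 implies that of P1 by lifting. Suppose that P1 is feasible. Then so is P2. Speeds are bounded and $x_f\ne x_0$, so feasible final times are bounded away from zero, and P2 has an optimal solution with free $T$. Since $J_1=J_2$, problem P1 also has an optimal solution.

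Take any optimal solution of P1, with final time $T$. An optimal solution of P2 for this $T$ is also optimal with free final time. It is therefore an extremal, by Lemma 10. By Lemma 13 it is feasible for P0, and the given solution of P1 is its lift. As P1 is a relaxation, this trajectory is optimal for P0 and the two optimal values agree. Consequently every optimal solution of P0 lifts to an optimal solution of P1.

(b) Here $J_2(T)=J_1(T)>T\ell(\rho_1)$, so an optimal solution of P2 is an extremal. By Lemma 13 it solves P0, and its lift is the only solution of P1. Every solution of P0 lifts to a solution of P1, which gives uniqueness for P0. □

## 6. Necessity of the criterion

The counterexample rests on one observation: a small transverse control impulse is almost free at a zero of the multiplier. When Criterion 1 fails, there are enough zeros to profit from such impulses. Put $k=\min(m,3)$. Failure of the criterion means that $n-1\ge k+1$.

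**Lemma 14.** *Suppose that Criterion 1 fails, and let $T>0$. There are a polynomial $q$ of degree $n-1$, with $n-1$ distinct roots in $(0,T)$, and a smooth function $\xi$ with compact support in $(0,T)$, such that $\int t^i\xi\,dt=0$ for $0\le i\le m-2$ and*
$$
\Delta(\xi):=\int_0^Tq\,\xi^2\,dt-\frac12\int_0^T|q|\,\dot\xi^2\,dt>0 .
$$

**Proof.** Let $\zeta$ be the step function in the following table, extended by zero.

| $k$ | Breakpoints $a_0,\dots,a_k$ | Successive values | $\int\zeta(t)^2\prod_l(t-a_l)\,dt$ |
|---|---|---|---|
| 1 | $0,1$ | $1$ | $-1/6$ |
| 2 | $0,1,3$ | $2,-1$ | $-1$ |
| 3 | $0,1,2,3$ | $1,-2,1$ | $1/5$ |

In each case $\zeta$ is orthogonal to the polynomials of degree at most $k-2$, and the last entry is nonzero.

Put $\zeta_\varepsilon(t)=\zeta((t-T/2)/\varepsilon)$. Let $q$ have leading coefficient $\pm1$, the $k+1$ roots $T/2+\varepsilon a_l$, and $n-k-2$ further distinct roots fixed in $(0,T/4)$. With the right choice of sign,
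$$
\int q\,\zeta_\varepsilon^2\,dt=(b+o(1))\,\varepsilon^{k+2},\qquad b>0 .
$$

Choose smooth functions $\chi_0,\dots,\chi_{m-2}$, compactly supported in $(3T/4,T)$, with $\int t^i\chi_l\,dt=\delta_{il}$. Define $Cf=\sum_i\chi_i\int t^if\,dt$, so that $f-Cf$ always has the required moments. If $m\le3$, then $C\zeta_\varepsilon=0$. If $m>3$, then $k=3$ and the moments of $\zeta_\varepsilon$ are $O(\varepsilon^3)$, so $\Delta(C\zeta_\varepsilon)=O(\varepsilon^6)=o(\varepsilon^{k+2})$. In both cases we can fix $\varepsilon<T/12$ such that
$$
\int q\,\zeta_\varepsilon^2\,dt+\Delta(C\zeta_\varepsilon)>0 . \tag{10}
$$

It remains to smooth the jumps, each of which lies at a root $s$ of $q$. Let $H$ be a smooth step that rises from 0 to 1 on $[0,1]$. Replace the unit jump at $s$ by the transition
$$
H\!\left(\frac{\log((t-s)/\delta^2)}{\log(1/\delta)}\right),\qquad s+\delta^2\le t\le s+\delta .
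$$
Its derivative is at most a constant times $1/((t-s)\log(1/\delta))$, while $|q(t)|=O(t-s)$. The resulting smooth functions $f_\delta$ therefore satisfy $\int|q|\dot f_\delta^2\,dt=O(1/\log(1/\delta))$, and they converge boundedly a.e. to $\zeta_\varepsilon$.

For small $\delta$, the supports of $f_\delta$ and $Cf_\delta$ are disjoint. Hence $\Delta(f_\delta-Cf_\delta)$ tends to the left side of (10). Take $\xi=f_\delta-Cf_\delta$ with $\delta$ small. □

**Proof of Theorem 3.** Take $q$ and $\xi$ from Lemma 14 with $T=\bar T$. Let $x_f$ be the state reached at time $T$ under $u_1=\operatorname{sgn}q$, with all other controls zero. The terminal state of the first chain is
$$
\int\psi(t)v_1(t)\,dt,\qquad \psi(t)=\big((T-t)^j/j!\big)_{j=0}^{n-1}.
$$
It determines $\int qv_1\,dt$, which here equals $\int|q|\,dt$. In particular, $x_f\ne0$.

*Step 1: a trajectory whose last chain stays at zero needs time at least $T$.* On such a trajectory, $|v_1|=|u_1|\le1$. If it were shorter, we could precede it by an interval with $v_1=0$ and arrive at time $T$. This would give $\int qv_1\,dt<\int|q|\,dt$, a contradiction.

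*Step 2: some trajectory of P0 needs less time than $T$.* Let $t_1<\dots<t_{n-1}$ be the roots of $q$. For $s=(s_0,\dots,s_{n-1})$ near $(0,t_1,\dots,t_{n-1})$, let $\chi_s$ vanish before $s_0$, equal $\operatorname{sgn}q(0)$ on $(s_0,s_1)$, and change sign at each later $s_l$. For small $e\ge0$, start from the origin at time $s_0$ and apply
$$
u_1=\chi_s\sqrt{1-e\dot\xi^2},\qquad u_{d_v}=\sqrt e\,\dot\xi,
$$
with any other controls zero. Then $\|u\|=1$ and $x_{d_v,0}=\sqrt e\,\xi$. The last chain ends at zero by the moment conditions. By (4), the first chain ends at
$$
\Psi(s,e)=\int_{s_0}^T\psi\,\Big(\chi_s\sqrt{1-e\dot\xi^2}+e\xi^2\Big)\,dt .
$$
This formula defines a $C^1$ map for $e$ of either sign near zero. At the base point, the columns of $\partial_s\Psi$ are nonzero multiples of $\psi(0),\psi(t_1),\dots,\psi(t_{n-1})$, which are independent. The implicit function theorem gives a curve $s(e)$ along which $\Psi$ is constant.

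Differentiate at $e=0$ and apply the linear functional that sends $\psi(t)$ to $q(t)$. Since $q(t_l)=0$, the result is
$$
-|q(0)|\,s_0'(0)+\Delta(\xi)=0 .
$$
Thus $s_0(e)>0$ for small $e>0$. The system is time-invariant, so $x_f$ is reached in time $T-s_0(e)<T$.

*Step 3: the obstruction.* The optimal state trajectories of P2 form a nonempty compact set. By Lemma 10 they are all feasible for P0, so this set is $\mathcal S$. Reversing the sign of the last chain is a symmetry of the problem, and defines a continuous map $\varsigma:\mathcal S\to\mathcal S$. By Steps 1 and 2, it has no fixed point.

Suppose that $\mathcal C,\iota,\pi$ existed. Then $\iota\circ\varsigma\circ\pi$ would map the convex set $\mathcal C$ continuously into its compact subset $\iota(\mathcal S)$. By Schauder's theorem it would have a fixed point $c$. Applying $\pi$ gives $\varsigma(\pi(c))=\pi(c)$, a contradiction. □

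The time saved in Step 2 may be very small. The theorem rules out exactness, but not good convex approximations.

## 7. Numerical solution method

Problem P1 can be discretized without linearizing anything. Hold $v$ constant on each interval of a grid, so that $x[i+1]=\Phi x[i]+\Theta v[i]$. The corresponding second moments obey
$$
X[i+1]=\begin{bmatrix}\Phi&\Theta\end{bmatrix}\begin{bmatrix}X[i]&W[i]\\ W[i]^T&V[i]\end{bmatrix}\begin{bmatrix}\Phi&\Theta\end{bmatrix}^T .
$$
Each node carries one linear matrix inequality, one smooth convex inequality, and the bounds on $v$ and $\Gamma$. The result is a finite convex program whose size is linear in the number of nodes.

A free final time requires a scalar search over $T$, and we do not claim that the cost is unimodal in $T$. Theorem 2 concerns the continuous problem; discretization error is not analyzed here.

## 8. Example 1: descent in a nonlinear gravity field

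Consider
$$
\ddot r=g(t,r)+u,\qquad 0<a_1\le\|u\|\le a_2,
$$
with $r\in\mathbb R^3$, $a_1<a_2$, $g$ of class $C^2$, and no path constraints. Take $v=\ddot r$ and $\kappa(u)=\|u\|^2/2$. The indices are $(2,2,2)$, so Theorem 2 applies. The general bound (3) is conservative, and here it can be replaced by a more useful one.

**Proposition 15.** *Let $\Omega$ be compact and convex, and let $\bar g$ be a constant vector. Suppose that on $[0,T_0]\times\Omega$,*
$$
\|g-\bar g\|\le k_0,\qquad \|\partial_rg\|\le k_1,\qquad \|\partial_r^2g\|\le k_2 .
$$
*Suppose also that every motion from the initial state with $\|\ddot r-\bar g\|\le a_2+3k_0$ stays in the interior of $\Omega$ up to time $T_0$. Put $\beta=k_1^2+(a_2+4k_0)k_2$. If $\sqrt{k_1}\,T_0<\pi$ and*
$$
\beta T_0^4<6\cos(\sqrt{k_1}\,T_0/2), \tag{11}
$$
*then the conclusions of Theorem 2 hold for this $T_0$. In P1, one takes $\alpha=1/4$, $x^TQx=\beta\|r\|^2/2$, and $\mathcal V$ the ball of radius $a_2+k_0$ about $\bar g$.*

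**Proof.** Take $\rho_3=(a_2+2k_0)^2/2$, and let $\mathcal V'$ have radius $a_2+3k_0$ about $\bar g$. On $\Omega\times\mathcal V'$ we have $\|u\|\le a_2+4k_0$. The second derivative of $h$ in a direction $(\hat r,\hat v)$ is
$$
\|\hat v-\partial_rg\,\hat r\|^2-u^T\partial_r^2g[\hat r,\hat r]\ \ge\ \tfrac12\|\hat v\|^2-\beta\|\hat r\|^2 ,
$$
so (1) holds on $[0,T_0]$. Apart from containment and convexity, Section 5 uses the horizon bound only to obtain (9). It therefore suffices to prove (9).

By (6), the function $y=B^Tp=\lambda u$ satisfies $\ddot y=(\partial_rg)^Ty$. Hence $\frac{d^2}{dt^2}\|y\|\ge-k_1\|y\|$ where $y\ne0$. Put $\phi(t)=\cos(\sqrt{k_1}(t-T/2))$ and $c=\cos(\sqrt{k_1}\,T_0/2)$, so that $c\le\phi\le1$.

As a function of the variable $\int dt/\phi^2$, the ratio $\|y\|/\phi$ is convex wherever it is positive. It is continuous and nonnegative, so it is convex throughout. Let $s$ be a time at which it is smallest. Then
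$$
\|y(t)\|\ge c\|y(\tau)\|\qquad\text{whenever }\tau\text{ lies between }t\text{ and }s .
$$
The same inequality holds for $\lambda=\|y\|/\|u\|$. Indeed, if $\lambda(t)<\lambda(\tau)$, then $\|u(t)\|\le\|u(\tau)\|$. This follows from Theorem 9(i) for P2, and from the constancy of $\Gamma$ for P3.

For $\tau<s$, apply Lemma 4 with $j=1$ and $P=0$, followed by the Cauchy–Schwarz inequality:
$$
\lambda(\tau)\sum_i\sigma_{i,1}(\tau)\le\frac{\tau^3}{3c}\int\lambda\operatorname{tr}R\,dt .
$$
For $\tau>s$, the choice $P(t)=\tau-t$ gives the same bound with $(T-\tau)^3$ in place of $\tau^3$. Integrating over $\tau$ yields
$$
\int\lambda\operatorname{tr}(Q\Sigma)\,dt\le\frac{\beta T^4}{24c}\int\lambda\operatorname{tr}R\,dt .
$$
By (11), the coefficient is less than $\alpha=1/4$. □

As an illustration, take the inverse-square field of Mars, with $\mu=4.283\times10^{13}\ \mathrm{m^3/s^2}$. Let $a_2=10\ \mathrm{m/s^2}$, $\|r(0)\|\ge3390$ km and $\|\dot r(0)\|\le900$ m/s. Let $\Omega$ be the ball of radius 890 km about $r(0)$, and let $\bar g=g(r(0))$.

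Since $\|\partial_rg\|=2\mu/\|r\|^3$ and $\|\partial_r^2g\|=6\mu/\|r\|^4$, valid bounds in SI units are
$$
k_0=3.2,\qquad k_1=5.5\times10^{-6},\qquad k_2=6.6\times10^{-12}.
$$
For $T_0=240$ s, the motions in Proposition 15 travel less than 889 km. The left side of (11) is below $0.61$, and the right side exceeds $5.7$. Theorem 2 therefore covers minimum time and minimum energy descents of up to four minutes, to any terminal state, with the inverse-square law kept exactly.

## 9. Example 2: rendezvous at constant altitude

Harris and Açıkmeşe (2014) impose constant altitude on the linearized equations of relative motion. Consider instead exact two-body motion constrained to the sphere $\|r\|=r_c$. In terms of longitude $\theta$ and latitude $\varphi$, the radial, eastward and northward controls are
$$
\begin{aligned}
u_1&=\mu/r_c^2-r_c(\dot\varphi^2+\dot\theta^2\cos^2\varphi),\\
u_2&=r_c(\ddot\theta\cos\varphi-2\dot\theta\dot\varphi\sin\varphi),\\
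u_3&=r_c(\ddot\varphi+\dot\theta^2\sin\varphi\cos\varphi).
\end{aligned}
$$
With $v=(\ddot\theta,\ddot\varphi)$ and $0<a_1\le\|u\|\le a_2$, a transfer to a prescribed state is an instance of P0 with indices $(2,2)$. The matrix $G$ has full column rank away from the poles. Assumption (iv) reads $|u_1|<a_1$, which holds near circular speed.

Theorem 2 thus applies to short transfers that start near a circular equatorial orbit. One relaxation accounts for the nonlinear dynamics, the curved state constraint and the lower thrust bound.

## 10. Summary and conclusions

For feedback linearizable problems satisfying (i)–(iv) on short horizons, lossless convexification can absorb the nonlinearity of the dynamics whenever the controllability indices are at most four and differ by at most one. These indices include those of every fully actuated mechanical system. With two or more inputs the criterion cannot be weakened, even by choosing a different continuous convex reformulation.

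The theorems do not cover inequality state constraints, additional control constraints such as pointing limits, partially free terminal states, or the exact fuel cost. Single-input systems of order five or more are also left undecided.
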